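# Worst-Case Privacy Leakage under Hybrid Correlations: An Exact Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private mechanism can leak more than its nominal budget when data are correlated. Li, Ren, Yang and Yang studied this leakage for the Laplace mechanism and proposed a chain rule for discrete data. We show that the rule can underestimate the leakage, and we replace it by an exact worst-case formula. Consider all pairwise Markov random fields whose conditional odds ratios obey given bounds. Tuples may be discrete or continuous, and correlations may have any signs. For every amount of prior knowledge, we prove that the largest leakage of any $\varepsilon$-differentially private mechanism is $4\operatorname{artanh} m$, where $m$ is the magnetization of an explicit ferromagnetic Ising model in the field $\varepsilon/4$. The proof extends the Ding–Song–Sun inequality to mixed signs, arbitrary domains and non-product likelihoods. We deduce a valid chain rule and optimal guarantees for Markov chains, bounded-degree networks and grids. We also give bounds for higher-order interactions and extend the Gaussian formula to log-concave priors.

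**Index Terms:** differential privacy, correlated data, prior knowledge, correlation inequalities.

## I. Introduction

Differential privacy (DP) [2] limits the effect of one tuple on a published result. When tuples are correlated, the result also carries information about each tuple through the others [3]. The total leakage then depends on the correlations, the mechanism and the tuples that the adversary already knows.

Li, Ren, Yang and Yang [1] formalized this as *prior differential privacy* (PDP), which takes the worst leakage over all adversaries and a set of priors. They aimed to treat positive, negative and hybrid correlations together. For Laplace-perturbed linear queries, they stated a one-step formula and a chain rule for discrete data [1, Theorems 2 and 5], and derived a closed form for Gaussian data [1, Theorem 6]. The next example shows that the discrete formulas do not hold in general, even as upper bounds.

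**Example 1.** *Let $x_1$ be a bit. If $x_1=0$, let $x_2=2$. If $x_1=1$, let $x_2$ be uniform on $\{0,2\}$. Publish $r=x_1+x_2+\mathrm{Lap}(1)$. For an adversary who attacks $x_1$ without knowing $x_2$, the formulas of [1] give*
$$\left|1+\log\frac{\mathbb E[e^{-x_2}\mid x_1=0]}{\mathbb E[e^{-x_2}\mid x_1=1]}\right|=\log\cosh 1\approx0.43 .$$
*However, the sum is $2$ when $x_1=0$ and lies in $\{1,3\}$ when $x_1=1$. The log-likelihood ratio at $r=2$ is therefore $1$. By continuity, the gap persists for nearby priors with full support.*

Thus the most revealing output can be hard to locate. Ghosh and Kleinberg [5] located it for positively affiliated bits. For other priors, they proved a bound under a weak-dependence condition. Later general conversions from DP [6], [7], [8] include an additive term for the correlations. To our knowledge, the optimal guarantee under hybrid correlations has not been determined. Our contributions are the following.

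1. We determine the worst-case leakage over all $\boldsymbol\varepsilon$-DP mechanisms and all pairwise priors whose conditional log odds ratios are bounded by $4J_{jk}$ (Theorem 2). For an adversary who attacks tuple $i$ and knows the tuples in $\mathcal K$, it equals
$$4\operatorname{artanh}\langle\sigma_i\rangle ,$$
computed in the ferromagnetic Ising model on $[n]\setminus\mathcal K$ with couplings $J$ and field $\boldsymbol\varepsilon/4$. The graph, the domains, the signs and the size of $J$ are unrestricted.

2. We derive a chain rule that is exact on trees (Theorem 3), a closed form for Markov chains that strictly improves the bound of [6], and exact thresholds for bounded-degree networks and grids (Corollaries 2–4).

3. For priors with higher-order interactions, we prove two upper bounds (Theorem 4). One is at most half the bound of [5], under a weaker hypothesis. We also show that the Gaussian formula of [1] gives the exact worst case over a class of non-Gaussian priors with hybrid correlations (Theorem 5).

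Section II reviews earlier work and Section III fixes notation. Section IV gives the main theorem and Section V its consequences. Section VI treats higher-order interactions and unbounded data. Section VII gives numerical comparisons, and Section VIII concludes.

## II. Related Work

### A. Data Correlation

The closest work in privacy is by Ghosh and Kleinberg [5]. For a fixed log-supermodular prior on bits, they proved that the noisy sum is a worst-case DP mechanism. They also related its leakage to magnetization and observed that phase transitions occur. For general finite domains, they proved the bound $2(I-\Gamma)^{-1}\boldsymbol\varepsilon$ when $\|\Gamma\|<1$. Here $e^{2\Gamma_{jk}}$ is the largest factor by which changing $x_k$ changes a probability for $x_j$ conditional on all other tuples.

Lange et al. [6] showed that $\varepsilon$-DP gives leakage at most $\varepsilon+4\log\gamma$ on a stationary Markov chain, where $\gamma$ is the ratio of the largest to the smallest transition probability. Markov quilts [7] and influence curves [8] charge the full budget for a group of tuples and add the influence on the remaining ones. Cao et al. [9] gave leakage recursions for independent releases along a Markov chain.

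### B. Prior Knowledge

Bayesian DP [4] and PDP [1] quantify over the set of known tuples. The adversary who knows least is the worst one for positively correlated Gaussian data [4]. The same holds for randomized response on lazy binary chains, where Chakrabarti et al. [10] found the tight leakage. For a fixed prior with negative correlations it can fail [1]. We show that it holds again for the worst case over our class of priors.

### C. Correlation Inequalities

Ding, Song and Sun [11] proved that influences in a ferromagnetic Ising model are largest when the background field vanishes. For ferromagnetic priors on bits, our main theorem follows by combining [5] and [11]. Recent extensions [12], [13] treat ferromagnets with certain even single-site potentials.

We take from [11] the double induction and the idea of writing a finite field as a mixture of a zero field and an infinite one. Our new step is Lemma 1, which requires no order on the domain and no monotonicity of the prior or the mechanism.

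For a single tuple, our inequality is the classical estimate behind Birkhoff's contraction theorem [14]. Li and Yang [15] used Birkhoff's coefficient to prove spatial mixing of multi-spin systems under a connective-constant condition. Our secondary results use Weitz's telescoping argument [16], Ginibre's duplicated variables [17] and Dobrushin's coupling method [18].

## III. Preliminaries

### A. Notations

A database is $\mathbf x=(x_1,\dots,x_n)$, where $x_j$ lies in a measurable space $\Omega_j$. All functions are assumed measurable. The adversary $\mathcal A_{i,\mathcal K}$ attacks $x_i$ and knows $\mathbf x_{\mathcal K}$, where $i\notin\mathcal K$. The remaining indices form $\mathcal U=[n]\setminus(\mathcal K\cup\{i\})$.

We write $\nu(g)=\int g\,d\nu$. Let $\operatorname{osc}_j g$ be the supremum of the change in $g$ caused by changing coordinate $j$ alone. Let
$$\Delta_{jk}g=\sup|g(s,t,\mathbf z)-g(s',t,\mathbf z)-g(s,t',\mathbf z)+g(s',t',\mathbf z)|,$$
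where the first two arguments are coordinates $j$ and $k$.

### B. Privacy Definitions

**Definition 1** (DP [2]). Let $\boldsymbol\varepsilon\in[0,\infty)^n$. A mechanism $\mathcal M$ is $\boldsymbol\varepsilon$-DP if $\Pr(\mathcal M(\mathbf x)\in S)\le e^{\varepsilon_j}\Pr(\mathcal M(\mathbf y)\in S)$ for every event $S$ and all $\mathbf x,\mathbf y$ that differ only in coordinate $j$. When all $\varepsilon_j=\varepsilon$, we say $\varepsilon$-DP.

Hence the likelihood $F(\mathbf x)=\Pr(\mathcal M(\mathbf x)\in S)$ either vanishes identically or is positive with $\operatorname{osc}_j\log F\le\varepsilon_j$. We ignore events of the first kind.

**Definition 2** (PDP [1], [4]). The leakage of $r=\mathcal M(\mathbf x)$ to $\mathcal A_{i,\mathcal K}$ under a prior $\theta$ is
$$l_{i,\mathcal K}(\theta,\mathcal M)=\sup_{x_i,x_i',\mathbf x_{\mathcal K},S}\log\frac{\Pr(r\in S\mid x_i,\mathbf x_{\mathcal K})}{\Pr(r\in S\mid x_i',\mathbf x_{\mathcal K})}.$$
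The mechanism is $\varepsilon^*$-PDP for a set $\Theta$ if this is at most $\varepsilon^*$ for all $i$, $\mathcal K$ and $\theta\in\Theta$.

### C. Priors with Bounded Odds Ratios

Let $J$ be a symmetric nonnegative matrix with zero diagonal and rows $J_v$. Its *graph* has an edge $jk$ whenever $J_{jk}>0$.

**Definition 3.** The class $\overline\Theta_J$ consists of all priors, on any domains, of the form
$$\theta(d\mathbf x)\propto e^{H(\mathbf x)}\prod_j\pi_j(dx_j),\qquad \Delta_{jk}H\le4J_{jk}\quad(j\neq k),\tag{1}$$
where the $\pi_j$ are finite nonzero measures and $H$ is bounded. The *pairwise* class $\Theta_J$ consists of those with $H=\sum_{j<k}\psi_{jk}(x_j,x_k)$ for bounded $\psi_{jk}$.

Conditional laws are always those given by (1). The number $e^{4J_{jk}}$ bounds the odds ratios between $x_j$ and $x_k$ given the other tuples, whatever the direction of the dependence.

Pairwise priors include Ising and Potts models with arbitrary signs and fields, and finite Markov chains with positive transitions. They also include Gaussians with precision matrix $Q$ truncated to a box with sides $M_j$, for which $J_{jk}=|Q_{jk}|M_jM_k/4$. If the graph has no triangle, the Hammersley–Clifford expansion gives $\Theta_J=\overline\Theta_J$.

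### D. The Ising Model

For $V\subseteq[n]$ and a real vector $h$, put
$$Z_V(h)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\sum_{j<k}J_{jk}\sigma_j\sigma_k+\sum_jh_j\sigma_j\Big),$$
with indices restricted to $V$ and $Z_\emptyset=1$. Let $\langle\cdot\rangle_{V,h}$ be the corresponding expectation, and let $O_{V,v}(h)$ be the odds of $\sigma_v=+1$. Define
$$\rho_V(a,b)=\frac{Z_V(a-b)}{Z_V(a+b)}.$$
Since $Z_V(h)=Z_V(-h)$, we have
$$O_{V,v}(h)=e^{2h_v}/\rho_{V\setminus\{v\}}(J_v,h).\tag{2}$$

We use two classical facts [19, Chapter 3].

- *FKG inequality.* If the logarithm of a positive weight on $\{\pm1\}^V$ has nonnegative mixed second differences, then nondecreasing functions are nonnegatively correlated. In particular, $\langle\sigma_v\rangle_{V,h}$ is nondecreasing in $h$.
- *Griffiths' inequality.* For $h\ge0$, $\langle\sigma_v\rangle_{V,h}$ is nondecreasing in every $J_{jk}$.

## IV. Exact Worst-Case Privacy Leakage

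Subsection IV-A compares an arbitrary pairwise prior with the Ising model. Subsection IV-B turns the comparison into the leakage formula.

### A. A Comparison Inequality

Changing the attacked tuple reweights the other tuples by a product function $w$. Observing the output reweights them by a likelihood $F$, which need not be a product. The next theorem bounds how much the two weights can reinforce each other.

**Theorem 1.** *Let $\nu$ be a pairwise measure of the form (1) on the coordinates in $V$, not necessarily normalized. Let $a,b\in[0,\infty)^V$. Let $w=\prod_ju_j(x_j)$ and $F$ be positive functions with $\operatorname{osc}_j\log w\le4a_j$ and $\operatorname{osc}_j\log F\le4b_j$. Then*
$$\nu(w)\,\nu(F)\ge\rho_V(a,b)^2\,\nu(wF)\,\nu(1).\tag{3}$$
*Moreover, for all $v\in V$ and $s,t\in\Omega_v$,*
$$\mathbb E_\nu[F\mid x_v=s]\le O_{V,v}(b)^2\;\mathbb E_\nu[F\mid x_v=t].\tag{4}$$

*Proof.* See Appendix A. ∎

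**Remark 1.** Let $m_v(g)$ be the mean of $\sigma_v$ in the field $g$ for an Ising model with couplings $\tilde J_{jk}\in[-J_{jk},J_{jk}]$. For $h\ge0$, apply (4) in the field $g-h$ with $F=e^{2h\cdot\sigma}$. Since $|\tanh x-\tanh y|\le2\tanh(|x-y|/2)$, we get
$$|m_v(g+h)-m_v(g-h)|\le2\langle\sigma_v\rangle_{V,h}.$$
The inequality of [11] is the case $\tilde J=J$.

### B. The Leakage Formula

For $V=[n]\setminus\mathcal K$, define
$$L_{i,\mathcal K}(J,\boldsymbol\varepsilon)=4\operatorname{artanh}\langle\sigma_i\rangle_{V,\boldsymbol\varepsilon/4}=2\log O_{V,i}(\boldsymbol\varepsilon/4).$$

**Theorem 2** (Main Theorem). *For all $J$, $\boldsymbol\varepsilon$ and $\mathcal A_{i,\mathcal K}$,*
$$\max_{\theta\in\Theta_J}\ \max_{\mathcal M\ \boldsymbol\varepsilon\text{-DP}}\ l_{i,\mathcal K}(\theta,\mathcal M)=L_{i,\mathcal K}(J,\boldsymbol\varepsilon).$$
*The maximum is attained on binary data by a linear query with Laplace noise.*

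*Proof.* Given $\mathbf x_{\mathcal K}$, the prior is pairwise on $V$ with the same bounds $J_{jk}$, because interactions with known tuples can be absorbed into the $\pi_j$. Applying (4) to the likelihood of $S$, with $b=\boldsymbol\varepsilon/4$, gives the upper bound.

For equality, let $x_j=(1+\sigma_j)/2$. Draw $\sigma_V$ from the Ising model with couplings $J$ and field $-\boldsymbol\varepsilon/4$, and let the known tuples be independent fair bits. This prior lies in $\Theta_J$. The mechanism $r=\sum_j\varepsilon_jx_j+\mathrm{Lap}(1)$ is $\boldsymbol\varepsilon$-DP.

The event $r\ge\sum_j\varepsilon_j$ has likelihood proportional to $\exp(\sum_j\varepsilon_j\sigma_j/2)$. Observing it changes the field to $+\boldsymbol\varepsilon/4$. The odds of $x_i=1$ therefore change from $O_{V,i}(\boldsymbol\varepsilon/4)^{-1}$ to $O_{V,i}(\boldsymbol\varepsilon/4)$. By Bayes' rule, the log-likelihood ratio is $L_{i,\mathcal K}$. ∎

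At $J=0$ the formula gives $\varepsilon_i$. As all couplings grow, it tends to the group privacy bound $\sum_{j\in V}\varepsilon_j$.

**Corollary 1.** *$L_{i,\mathcal K}$ does not increase when $\mathcal K$ grows. All $\boldsymbol\varepsilon$-DP mechanisms are $\varepsilon^*$-PDP for $\Theta_J$ if and only if $\max_iL_{i,\emptyset}\le\varepsilon^*$.*

*Proof.* Adding a tuple to $\mathcal K$ has the same effect as setting its couplings to zero. Apply Griffiths' inequality and Theorem 2. ∎

Thus only $n$ of the $n2^{n-1}$ adversaries need to be examined. Furthermore,
$$\frac1{1+e^{-L_{i,\mathcal K}/2}}=\frac{e^{\varepsilon_i/4}Z_{\mathcal U}(J_i+\boldsymbol\varepsilon/4)}{Z_V(\boldsymbol\varepsilon/4)}.$$
Ferromagnetic partition functions with nonnegative fields have a fully polynomial randomized approximation scheme [20]. Whenever $L_{i,\mathcal K}=O(\log n)$, it can therefore be estimated within an additive error $\delta$ in randomized time polynomial in the input size and $1/\delta$.

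## V. Chain Rule and Closed-Form Guarantees

We first derive a recursion for $L_{i,\mathcal K}$ and then evaluate the leakage for three common structures.

### A. Chain Rule

For $\beta,y\ge0$, let
$$\phi_\beta(y)=4\operatorname{artanh}\big(\tanh\beta\,\tanh\tfrac y4\big)=2\log\frac{\cosh(\beta+y/4)}{\cosh(\beta-y/4)}.$$
Its derivative is $\sinh2\beta/(\cosh2\beta+\cosh\frac y2)$. For $\beta>0$ it is thus increasing and strictly concave, and $\phi_\beta(y)\le\min\{4\beta,\,y\tanh\beta\}$. For a single tuple, (3) reads
$$\log\frac{\nu(wF)\nu(1)}{\nu(w)\nu(F)}\le\phi_\beta(y)\quad\text{if }\operatorname{osc}\log w\le4\beta,\ \operatorname{osc}\log F\le y.\tag{5}$$

**Theorem 3** (Chain Rule). *For every adversary,*
$$L_{i,\mathcal K}\le\varepsilon_i+\sum_{j\in\mathcal U}\phi_{J_{ij}}\big(L_{j,\mathcal K\cup\{i\}}\big).$$
*Equality holds if $i$ lies on no cycle of the graph induced on $[n]\setminus\mathcal K$.*

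*Proof.* Let $\nu$ be the Ising weight on $\mathcal U$ with field $-J_i-\boldsymbol\varepsilon/4$. Put $F=\exp(\sum_{j\in\mathcal U}\varepsilon_j\sigma_j/2)$, $u_j=e^{2J_{ij}\sigma_j}$ and $\nu_j=\nu\prod_{k\in\mathcal U,\,k<j}u_k$. By (2) and telescoping,
$$e^{L_{i,\mathcal K}-\varepsilon_i}=\rho_{\mathcal U}(J_i,\boldsymbol\varepsilon/4)^{-2}=\prod_{j\in\mathcal U}\frac{\nu_j(u_jF)\,\nu_j(1)}{\nu_j(u_j)\,\nu_j(F)}.$$
In the $j$th factor, $F$ can be replaced by $\mathbb E_{\nu_j}[F\mid\sigma_j]$. By (4), the logarithm of this function has oscillation at most $L_{j,\mathcal K\cup\{i\}}$. Now (5) gives the inequality.

If $i$ lies on no cycle, each component of $\mathcal U$ contains at most one neighbor of $i$. The ratio $\rho_{\mathcal U}$ factorizes over components. A component without a neighbor contributes $1$. A component with the neighbor $j$ contributes $\cosh(J_{ij}-z)/\cosh(J_{ij}+z)$, where $z=L_{j,\mathcal K\cup\{i\}}/4$. This gives equality. ∎

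### B. Networks, Chains and Grids

In this subsection all $\varepsilon_j=\varepsilon>0$. Fix $d\ge2$ and $\beta>0$, and put $\tau=\tanh\beta$. Let $L^*$ be the supremum of $L_{i,\mathcal K}$ over all $n$, all adversaries, and all $J$ with entries at most $\beta$ and maximum degree at most $d$.

**Corollary 2.** *We have $L^*=y+\phi_\beta(y)$, where $y$ is the unique positive solution of $y=\varepsilon+(d-1)\phi_\beta(y)$. In particular:*

1. *If $(d-1)\tau<1$, then $L^*\le\dfrac{(1+\tau)\,\varepsilon}{1-(d-1)\tau}$, with asymptotic equality as $\varepsilon\to0$.*
2. *If $(d-1)\tau=1$, then $L^*\sim(1+\tau)\big(48\varepsilon/(1-\tau^2)\big)^{1/3}$ as $\varepsilon\to0$.*
3. *If $(d-1)\tau>1$, then $L^*$ stays bounded away from zero as $\varepsilon\to0$.*

*Proof.* The solution exists and is unique because $\phi_\beta$ is bounded and concave. By Theorem 3 and induction on $|\mathcal U|$, we have $L_{i,\mathcal K}\le y$ whenever $i$ has at most $d-1$ neighbors in $\mathcal U$. One more application gives $L^*\le\varepsilon+d\phi_\beta(y)=y+\phi_\beta(y)$. On balls of the $d$-regular tree with all couplings $\beta$, the recursion is exact and its iterates increase to $y$. This proves equality.

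The three cases follow from concavity and the expansion $\phi_\beta(y)=\tau y-\tau(1-\tau^2)y^3/48+O(y^5)$. ∎

**Corollary 3.** *Let the data follow a finite Markov chain with any initial law. Suppose its transition matrices, which may depend on time, are positive and satisfy $P(s,t)P(s',t')\le\Lambda P(s,t')P(s',t)$. Then every $\varepsilon$-DP mechanism has leakage at most*
$$4\operatorname{arsinh}\big(\sqrt\Lambda\,\sinh(\varepsilon/4)\big).\tag{6}$$
*No smaller function of $\Lambda$ and $\varepsilon$ has this property.*

*Proof.* The case $\Lambda=1$ is $J=0$. Otherwise, take $d=2$ and $e^{4\beta}=\Lambda$ in Corollary 2. With $z=y/4$ and $f=\phi_\beta(y)/4$, we have $L^*/4=z+f$, $\varepsilon/4=z-f$ and $\tanh f=\tau\tanh z$. Hence
$$\frac{\sinh(L^*/4)}{\sinh(\varepsilon/4)}=\frac{1+\tau}{1-\tau}=\sqrt\Lambda.$$
On a path, the extremal prior of Theorem 2 is a Markov chain with this $\Lambda$, so long paths approach (6). ∎

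One can always take $\Lambda=\gamma^2$. For $\gamma>1$, (6) is then strictly smaller than both $\gamma\varepsilon$ and the bound $\varepsilon+4\log\gamma$ of [6].

**Corollary 4.** *Let $J$ equal $\beta$ on the edges of a finite subset of $\mathbb Z^2$ and zero elsewhere. As $\varepsilon\to0$, the supremum of the leakage over all such subsets, all priors in $\overline\Theta_J$, all adversaries and all $\varepsilon$-DP mechanisms tends to*
$$4\operatorname{artanh}\Big(\max\{0,\,1-\sinh^{-4}2\beta\}^{1/8}\Big).$$
*This limit is zero exactly when $e^{4\beta}\le3+2\sqrt2$.*

*Proof.* The grid has no triangles, so Theorem 2 applies. By Griffiths' inequality, the supremum is $4\operatorname{artanh}$ of the infinite-volume magnetization in the field $\varepsilon/4$. As $\varepsilon\to0$, this magnetization tends to the spontaneous magnetization [19, Chapter 3], which equals $\max\{0,1-\sinh^{-4}2\beta\}^{1/8}$ [21]. ∎

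## VI. Higher-Order Interactions and Unbounded Data

This section treats two kinds of priors outside $\Theta_J$.

### A. Higher-Order Interactions

Every full-support prior on a finite domain belongs to some $\overline\Theta_J$. For this class, Theorem 2 gives a lower bound on the worst case. We complement it with two upper bounds.

**Theorem 4.** *Let $\theta\in\overline\Theta_J$, let $\mathcal M$ be $\boldsymbol\varepsilon$-DP, and put $V=[n]\setminus\mathcal K$.*

1. *We have $l_{i,\mathcal K}(\theta,\mathcal M)\le\frac12L_{i,\mathcal K}(2J,2\boldsymbol\varepsilon)$.*
2. *If $T=(\tanh J_{jk})_{j,k\in V}$ has spectral radius below $1$, then $l_{i,\mathcal K}(\theta,\mathcal M)\le\big((I-T)^{-1}\boldsymbol\varepsilon_V\big)_i$.*

*Proof.* See Appendix B. ∎

An odds ratio is a product of two ratios of conditional probabilities, each at most $e^{2\Gamma_{jk}}$. For a full-support prior, the smallest admissible $J$ therefore satisfies $\tanh J_{jk}\le\Gamma_{jk}$. Hence part 2 applies whenever $\|\Gamma\|<1$, and it gives at most half the bound of [5].

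### B. Log-Concave Priors

Now let $\mathbf x\in\mathbb R^n$. As in [1], restrict Definition 2 to $|x_i-x_i'|\le M$. Call a mechanism *$\boldsymbol\varepsilon$-Lipschitz* if all its likelihoods satisfy $F(\mathbf x)\le\exp(\sum_j\varepsilon_j|x_j-y_j|)F(\mathbf y)$.

**Theorem 5.** *Let $Q$ be symmetric and positive definite with $Q_{jk}\le0$ for $j\ne k$. Consider all densities $e^{-\Psi}$ with $\Psi\in C^2(\mathbb R^n)$, $\partial_j^2\Psi\ge Q_{jj}$, and $|\partial_j\partial_k\Psi|\le|Q_{jk}|$ for $j\neq k$. The largest leakage to $\mathcal A_{i,\mathcal K}$ over these priors and all $\boldsymbol\varepsilon$-Lipschitz mechanisms is*
$$M\big(\varepsilon_i-\boldsymbol\varepsilon_{\mathcal U}^\top Q_{\mathcal{UU}}^{-1}Q_{\mathcal Ui}\big).$$

*Proof.* See Appendix C. ∎

For $\varepsilon_j=1/\lambda$, this is the value given by [1, Theorem 6] for the Gaussian with precision $Q$ and the sum query with $\mathrm{Lap}(\lambda)$ noise.

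## VII. Numerical Comparisons

The values in this section are evaluations of the closed forms above.

### A. Leakage versus Privacy Budget

Consider a long stationary three-state chain that stays in place with probability $1/9$ and moves to each other state with probability $4/9$. Here $\gamma=4$ and $\Lambda=16$. Neither theorem of [5] applies, since the data are not binary and $\|\Gamma\|>1$.

**Table I. Leakage guarantees for the three-state chain**

| $\varepsilon$ | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|
| Bound of [6] | 5.555 | 5.645 | 6.045 | 6.545 |
| Corollary 3 | 0.040 | 0.399 | 1.930 | 3.555 |

### B. Leakage versus Correlation

Table II shows up to which odds ratio $e^{4\beta}$ each result guarantees, uniformly in the size of a square grid, that the leakage vanishes as $\varepsilon\to0$.

**Table II. Thresholds on the square grid**

| Result | Odds ratio |
|---|---|
| Influence matrix [5] | at most $e\approx2.72$ |
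| Chain rule (Corollary 2) | $4$ |
| Exact value (Corollary 4) | $3+2\sqrt2\approx5.83$ |

## VIII. Conclusion

Among pairwise priors with given bounds on their odds ratios, the worst case for differential privacy is a ferromagnetic Ising prior with a noisy linear query. Hybrid correlations, larger domains and nonlinear mechanisms cannot increase the leakage beyond this value. The formula is exact for the class, and an individual prior may leak less. For higher-order interactions we have proved only that the worst case lies between $L_{i,\mathcal K}(J,\boldsymbol\varepsilon)$ and the bounds of Theorem 4. We conjecture that the lower bound is the true value.

## Appendix A. Proof of Theorem 1

The induction step rests on the following lemma about a single tuple.

**Lemma 1.** *Let $A,B,C,D,u$ be positive functions on $\Omega$, bounded above and away from zero. Let $0<\rho_1\le\rho_0$, $\kappa>0$ and $\eta\ge1$. Suppose that, for every finite measure $m$ and all $s,t\in\Omega$,*

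- *(a) $m(B)m(C)\ge\rho_0^2\,m(A)m(D)$;*
- *(b) $B(s)C(t)\ge\rho_1^2\,A(s)D(t)$;*
- *(c) $A(s)D(t)\le\kappa^2A(t)D(s)$ and $u(s)\le\eta^2u(t)$.*

*Put $\alpha=(1+\kappa)/(1+\kappa\eta)$ and $\rho=\alpha\rho_0+(1-\alpha)\rho_1$. Then every finite measure $m$ satisfies*
$$m(uB)\,m(C)\ge\rho^2\,m(uA)\,m(D).$$

*Proof.* The statement is unchanged by rescaling $u$ or $m$, and is trivial for $m=0$. We may thus assume $m(uA)=m(D)=1$.

*Step 1: at most two atoms.* If $u$ takes a single value on the atoms, the claim follows from (a) and $\rho\le\rho_0$. Otherwise, write $m=m_s\delta_s+m_t\delta_t$ with $m_s,m_t>0$ and $u(s)>u(t)$. Put
$$\eta'=\sqrt{\frac{u(s)}{u(t)}}\in(1,\eta],\qquad\kappa'=\sqrt{\frac{A(s)D(t)}{A(t)D(s)}}\le\kappa,$$
and let $p=m_tu(t)A(t)$ and $q=m_sD(s)$. The normalization gives $p,q\in(0,1)$ and
$$(1-p)(1-q)=(\kappa'\eta')^2pq.$$

For $k>0$, the larger root of $(x-p)(x-q)=k^2pq$ is
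$$X(k)=\frac{p+q}2+\sqrt{\frac{(p-q)^2}4+k^2pq}.$$
Thus $X(\kappa'\eta')=1$. Set $\alpha'=X(\kappa')$, so that $\max\{p,q\}<\alpha'<1$.

The function $X(k)-(1+k)\sqrt{pq}$ is nonnegative and nonincreasing. Hence $X(k)/(1+k)$ is nonincreasing, and
$$\alpha'\ge\frac{1+\kappa'}{1+\kappa'\eta'}\ge\alpha.\tag{7}$$
The last step holds because the fraction is nonincreasing in $\eta'$ and, as $\eta'\ge1$, in $\kappa'$.

Define
$$m_1=um-\frac{1-\alpha'}{A(s)}\delta_s,\qquad m_2=m-\frac{1-\alpha'}{D(t)}\delta_t.$$
Their masses at $(s,t)$ are
$$\Big(\frac{\alpha'-p}{A(s)},\frac p{A(t)}\Big)\quad\text{and}\quad\Big(\frac q{D(s)},\frac{\alpha'-q}{D(t)}\Big).$$
These vectors are positive. They are also proportional, because $(\alpha'-p)(\alpha'-q)=\kappa'^2pq$. Since $m_1(A)=m_2(D)=\alpha'$, hypothesis (a) gives $m_1(B)m_2(C)\ge(\alpha'\rho_0)^2$. By Cauchy–Schwarz, (b) and (7),
$$\begin{aligned}\sqrt{m(uB)m(C)}&\ge\sqrt{m_1(B)m_2(C)}+(1-\alpha')\sqrt{\frac{B(s)C(t)}{A(s)D(t)}}\\&\ge\alpha'\rho_0+(1-\alpha')\rho_1\ \ge\ \rho.\end{aligned}$$

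*Step 2: general measures.* Fix $c>0$, and put
$$f=uA-D,\qquad g=c\,uB+C/c-2\rho D.$$
By Step 1 and the AM–GM inequality, $m'(g)\ge0$ for every measure $m'$ consisting of at most two atoms and satisfying $m'(f)=0$. Therefore $g\ge0$ on $\{f=0\}$, and
$$g(s)|f(t)|+g(t)f(s)\ge0\quad\text{whenever }f(s)>0>f(t).$$
Since $m(f)=0$, the positive and negative parts of $f$ have a common integral $N$. Integrating the last inequality over such pairs against $m\otimes m$ gives $N\,m(g\mathbf 1_{f\ne0})\ge0$. If $N=0$, then $f=0$ almost everywhere. In either case $m(g)\ge0$, that is,
$$c\,m(uB)+m(C)/c\ge2\rho.$$
Minimizing over $c$ proves the lemma. ∎

*Proof of Theorem 1.* For $v\in V$, write $V'=V\setminus\{v\}$ and $\nu=\pi_v(ds)\,\nu_s(d\mathbf x_{V'})$, and let $F_s=F(s,\cdot)$. Each $\nu_s$ is a pairwise measure of the form (1) on $V'$. Moreover,
$$\nu_s=w_{st}\,\nu_t,\qquad F_s\le e^{4b_v}F_t,\tag{8}$$
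where $w_{st}=\prod_{j\in V'}\exp\big(\psi_{vj}(s,x_j)-\psi_{vj}(t,x_j)\big)$. This is a product function with $\operatorname{osc}_j\log w_{st}\le4J_{vj}$.

First, (3) on $V'$ implies (4) on $V$. Indeed, by (8) and (2),
$$\frac{\mathbb E_\nu[F\mid x_v=s]}{\mathbb E_\nu[F\mid x_v=t]}\le e^{4b_v}\frac{\nu_t(w_{st}F_t)\,\nu_t(1)}{\nu_t(w_{st})\,\nu_t(F_t)}\le\frac{e^{4b_v}}{\rho_{V'}(J_v,b)^2}=O_{V,v}(b)^2.$$

It remains to prove (3). We use induction on $|V|$ and, for fixed $V$, on the number of nonzero entries of $a$. The induction hypothesis covers all admissible $\nu$, $w$, $F$ and $b$. If $a=0$, which includes $V=\emptyset$, then $w$ is constant and $\rho_V(0,b)=1$, so (3) holds.

Otherwise, choose $v$ with $a_v>0$. Let $a^0$ be $a$ with this entry set to zero. Put $u=u_v$ and $w^0=\prod_{j\ne v}u_j$. Define
$$A(s)=\nu_s(w^0F_s),\quad B(s)=\nu_s(w^0),\quad C(s)=\nu_s(F_s),\quad D(s)=\nu_s(1).$$
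These functions and $u$ are bounded above and away from zero. Set
$$\rho_0=\rho_V(a^0,b),\quad\rho_1=e^{-2b_v}\rho_{V'}(a+J_v,b),\quad\kappa=O_{V,v}(a^0+b),\quad\eta=e^{2a_v}.$$

We check the hypotheses of Lemma 1.

- The ratio $\rho_1/\rho_0$ is the probability of $\sigma_v=+1$ in the field $a^0-b$, divided by the same probability in the field $a^0+b$. By FKG, it is at most $1$.
- Hypothesis (a) is (3) for $w^0$ and $a^0$, with $\pi_v$ replaced by $m$. It holds by induction.
- For (b), use (8) and apply (3) on $V'$ to the product function $w^0w_{st}$:
$$\frac{B(s)C(t)}{A(s)D(t)}\ge e^{-4b_v}\frac{\nu_t(w^0w_{st})\,\nu_t(F_t)}{\nu_t(w^0w_{st}F_t)\,\nu_t(1)}\ge\rho_1^2.$$
- For (c), note that $A(s)/D(s)=\mathbb E_\nu[w^0F\mid x_v=s]$. Apply (4) to $w^0F$, with $a^0+b$ in place of $b$. This uses (3) only on $V'$. The bound on $u$ holds by assumption.

Lemma 1 with $m=\pi_v$ now gives $\nu(w)\nu(F)\ge\rho^2\nu(wF)\nu(1)$, where $\rho=\alpha\rho_0+(1-\alpha)\rho_1$.

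Finally, we identify $\rho$. From $e^{a_v\sigma_v}=e^{-a_v}+2\sinh(a_v)\mathbf 1_{\sigma_v=1}$ we get
$$Z_V(a\pm b)=e^{-a_v}Z_V(a^0\pm b)+2\sinh(a_v)\,e^{\pm b_v}Z_{V'}(a+J_v\pm b).$$
Passing from the plus sign to the minus sign multiplies the first term by $\rho_0$ and the second by $\rho_1$. With the plus sign, the share of the first term is
$$\frac{e^{-a_v}Z_V(a^0+b)}{Z_V(a+b)}=\frac{e^{-a_v}(1+\kappa)}{e^{-a_v}+\kappa e^{a_v}}=\alpha.$$
Hence $\rho_V(a,b)=\rho$, which proves (3). ∎

## Appendix B. Proof of Theorem 4

Fix $\mathbf x_{\mathcal K}$ and an output event. We regard $H$ and the likelihood $F$ as functions of $\mathbf x_V$.

*Part 1.* For $\sigma\in\{\pm1\}^V$, put
$$W(\sigma)=\exp\Big(2\sum_{j<k}J_{jk}\sigma_j\sigma_k\Big),\qquad g(\sigma)=\exp\Big(\sum_j\varepsilon_j\sigma_j/2\Big).$$
Let $R=\sum_{\sigma_i=1}Wg\big/\sum_{\sigma_i=-1}Wg$, so that $\log R=\frac12L_{i,\mathcal K}(2J,2\boldsymbol\varepsilon)$. Fix $x_i=s$ and $y_i=t$. We must show that
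$$\iint e^{H(\mathbf x)+H(\mathbf y)}\big(F(\mathbf x)-RF(\mathbf y)\big)\prod_{j\in\mathcal U}\pi_j(dx_j)\pi_j(dy_j)\le0.$$

For $\zeta\in\{\pm1\}^V$, let $\mathbf x^\zeta$ have coordinate $x_j$ where $\zeta_j=1$ and $y_j$ elsewhere. Put $P(\zeta)=e^{H(\mathbf x^\zeta)+H(\mathbf x^{-\zeta})}$ and $f(\zeta)=F(\mathbf x^\zeta)$. Exchanging $x_j$ and $y_j$ for $j\in\mathcal U$ preserves the reference measure, and $P$ is even. It therefore suffices to prove, for fixed $\mathbf x$ and $\mathbf y$, that
$$\sum_{\zeta_i=1}P(\zeta)f(\zeta)\le R\sum_{\zeta_i=-1}P(\zeta)f(\zeta).\tag{9}$$

Fix $\xi\in\{\pm1\}^V$, and let $\sigma\xi$ denote the coordinatewise product. We have $\Delta_{jk}\log P\le8J_{jk}$, while the mixed differences of $\log W$ equal $8J_{jk}$. Thus $W(\sigma)P(\sigma\xi)$ satisfies the FKG condition. This weight is even, so $\sigma_i$ has mean zero under it. The function $g(\sigma)f(\sigma\xi)$ is nondecreasing, because $\operatorname{osc}_j\log f\le\varepsilon_j$. By FKG,
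$$\sum_\sigma\sigma_i\,W(\sigma)g(\sigma)\,P(\sigma\xi)f(\sigma\xi)\ge0.$$
Summing over all $\xi$ with $\xi_i=-1$ and substituting $\zeta=\sigma\xi$ gives (9).

*Part 2.* We show by induction on $|V|$ that
$$z\ge0\ \text{ and }\ z\ge\boldsymbol\varepsilon_V+Tz\quad\Longrightarrow\quad\operatorname{osc}\log\mathbb E[F\mid x_i]\le z_i.$$
The claim then follows with $z=\sum_{r\ge0}T^r\boldsymbol\varepsilon_V$. The case $V=\{i\}$ is immediate. Otherwise, choose $k\ne i$ and integrate it out:
$$e^{H'}=\int e^H d\pi_k,\qquad F'=e^{-H'}\int e^HF\,d\pi_k.$$
This leaves $\mathbb E[F\mid x_i]$ unchanged.

Take distinct $j,l\ne k$ and two values for each of $x_j$ and $x_l$, keeping the other coordinates fixed. We obtain four functions $H_{00},H_{10},H_{01},H_{11}$ of $x_k$, with
$$H_{11}\le4J_{jl}+H_{10}+H_{01}-H_{00}.$$
Apply (5) to the measure $e^{H_{00}}\pi_k$ and the weights $e^{H_{10}-H_{00}}$ and $e^{H_{01}-H_{00}}$. It gives
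$$\Delta_{jl}H'\le4J_{jl}+4\operatorname{artanh}(T_{jk}T_{kl}).$$
Since $\tanh$ is subadditive on $[0,\infty)$, the new matrix satisfies $T'_{jl}\le T_{jl}+T_{jk}T_{kl}$.

Similarly, two values of $x_j$ give functions $H_0,H_1,F_0,F_1$ of $x_k$ with $F_1\le e^{\varepsilon_j}F_0$. Applying (5) to the measure $e^{H_0}\pi_k$ and the weights $e^{H_1-H_0}$ and $F_0$ gives
$$\operatorname{osc}_j\log F'\le\varepsilon_j':=\varepsilon_j+T_{jk}\varepsilon_k.$$
Consequently,
$$\varepsilon_j'+\sum_{l\ne j,k}T'_{jl}z_l\le\varepsilon_j+\sum_{l\ne j,k}T_{jl}z_l+T_{jk}\big(\varepsilon_k+(Tz)_k\big)\le\varepsilon_j+(Tz)_j\le z_j.$$
The induction hypothesis applies to $H'$ and $F'$. ∎

## Appendix C. Proof of Theorem 5

For every vector $\xi$, we have $\xi^\top\nabla^2\Psi\,\xi\ge|\xi|^\top Q|\xi|$, with absolute values taken coordinatewise. Thus $\Psi$ is strongly convex, and all conditional densities are well defined.

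Put $z_i=M$, $z_{\mathcal K}=0$ and $z_{\mathcal U}=-MQ_{\mathcal{UU}}^{-1}Q_{\mathcal Ui}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $z\ge0$, and
$$Q_{jj}z_j=\sum_{k\ne j}|Q_{jk}|z_k\qquad(j\in\mathcal U).$$
The claimed value is $\boldsymbol\varepsilon^\top z$.

Let $j\in\mathcal U$, and suppose that $|x_k-y_k|\le z_k$ for all $k\ne j$. The bounds on the Hessian give
$$\partial_j\Psi(t+z_j,\mathbf y_{-j})\ge\partial_j\Psi(t,\mathbf x_{-j})\qquad\text{for all }t.$$
Let $X$ and $Y$ have the conditional laws of coordinate $j$ given $\mathbf x_{-j}$ and $\mathbf y_{-j}$. The density ratio of $Y-z_j$ to $X$ is nonincreasing, so $Y-z_j$ is stochastically smaller than $X$. By symmetry, $X-z_j$ is stochastically smaller than $Y$. The quantile coupling therefore satisfies $|X-Y|\le z_j$.

Run two systematic-scan Gibbs samplers on $\mathcal U$ from a common starting point, one given $(x_i,\mathbf x_{\mathcal K})$ and one given $(x_i',\mathbf x_{\mathcal K})$. Couple every update by quantiles. The bounds $|x_k-y_k|\le z_k$ then hold at all times.

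Each sampler has an everywhere positive transition density, so it converges in total variation to its invariant law [22]. The joint laws are therefore tight. Any weak limit point couples the two conditional priors and satisfies the same bounds. The Lipschitz condition now gives leakage at most $\boldsymbol\varepsilon^\top z$.

For equality, take the Gaussian with precision $Q$ and the mechanism $r=\sum_j\varepsilon_jx_j+\mathrm{Lap}(1)$. Increasing $x_i$ by $M$ translates the conditional law of $r$ by $\boldsymbol\varepsilon^\top z$. Its density is asymptotic to a positive multiple of $e^{-r}$ as $r\to\infty$. The log-likelihood ratio therefore tends to $\boldsymbol\varepsilon^\top z$. ∎
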